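# A Short Proof of the Error Bound for Matrix Completion With Covariate Information

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article gives a short, self-contained proof of the general convergence theorem of Mao, Chen, and Wong (2019) for matrix completion with row covariates and estimated observation probabilities. Weyl's inequality reduces the theorem to one spectral norm, and one moment calculation bounds that norm. The proof uses no subdifferential calculus and quotes no concentration inequality. The printed theorem omits a necessary condition: the observation probabilities must not be of smaller order than $\log(n)/n$, where $n$ is the sum of the dimensions. We give a counterexample below this level and prove the full printed conclusion from this level upward. This range includes every setting in which the printed bound tends to zero. The conclusion follows from a sharper inequality that holds at all sampling rates.

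**KEYWORDS:** Inverse probability weighting; Low-rank estimation; Moment method; Singular value thresholding

## 1. Introduction

Matrix completion seeks to estimate a large matrix from a noisy sample of its entries. When the rows carry covariates, part of the matrix can be explained by regression, and only the remainder needs a low-rank model. Mao, Chen, and Wong (2019), henceforth MCW, estimate the two parts by ridge regression and singular value thresholding, after weighting each observation by its estimated inverse probability. Their main result, Theorem 1, bounds the mean squared error under a general missing-at-random mechanism.

Without covariates, the closest analysis is that of Koltchinskii, Lounici, and Tsybakov (2011). They derive an oracle inequality from the subdifferential of the nuclear norm, and then control the sampling error and the noise by separate matrix Bernstein inequalities. MCW place their proof in a supplement, where three lemmas provide the stochastic bounds. That supplement was not available to us, so our comments concern the article itself.

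Later work treats survey sampling (Mao, Wang, and Yang 2019) and low-rank missingness (Mao, Wong, and Chen 2021). Agarwal, Choi, and Yuan (2026) and Fouda, Labbe, and Oualkacha (2026) allow covariates on both sides, with different estimators and sub-Gaussian errors. We know of no other proof of the theorem of MCW.

Our proof makes three simplifications.

1. A threshold above the noise level leaves each singular value no larger than that of the target. The rank bound and the nuclear-norm bound both follow from this fact.
2. The error from estimating the weights is at most their Frobenius error times the largest response. No conditioning or independence is needed.
3. The sampling error and the noise are handled together, through the even moments of the weighted responses. No splitting or truncation is needed.

The ingredients have precedents. Weyl's inequality is a standard tool for thresholding estimators; see Rigollet and Hütter (2023), and also the rank and spectral-norm bounds of Koltchinskii, Lounici, and Tsybakov (2011). The moment calculation adapts the Gaussian comparison of Bandeira and van Handel (2016, Proposition 2.1 and Section 3.1), which Latała, van Handel, and Youssef (2018) extended further to non-Gaussian entries. We prove the version we need. In place of Slepian's lemma and Gaussian concentration, we bound the comparison matrix by applying it to a random vector, a device used for tensors by Dartois and McKenna (2026). Sharp spectral bounds have previously been applied to matrix completion by Klopp (2015) and Liu and Weng (2024).

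Sections 2 and 3 recall the model and the estimator. Section 4 states the error bounds, Section 5 explains the sampling condition, and Section 6 concludes. Complete proofs follow in the supplementary material at the end of the article.

## 2. Model

Let $A_0\in\mathbb R^{n_1\times n_2}$ be the nonrandom target, and let
$$Y_{ij}=A_{0,ij}+\epsilon_{ij}.$$
The entry $Y_{ij}$ is observed when $\omega_{ij}=1$, which happens with probability $\theta_{ij}$; otherwise $\omega_{ij}=0$.

The covariate matrix $X\in\mathbb R^{n_1\times m}$ is nonrandom and has rank $m$, where $1\le m<n_1$ and $m$ is fixed. Let $P_X$ be the orthogonal projection onto its column space, and let $P_X^\perp=I-P_X$. Then
$$A_0=X\beta_0+B_0,\qquad B_0=P_X^\perp A_0 .$$
We write $r_{B_0}$ for the rank of $B_0$, $n=n_1+n_2$, and $\bar n=n_1\vee n_2$. Since $n\ge3$, we have $\log n\ge1$.

The spectral, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The largest absolute entry is $\|\cdot\|_\infty$, and the largest Euclidean norm of a row is $\|\cdot\|_{\infty,2}$. Singular values $\sigma_i(\cdot)$ are listed in decreasing order.

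## 3. Estimation

### 3.1. Estimation of $\beta_0$ and $B_0$

Given estimates $\hat\theta_{ij}$, define the weighted data matrices
$$Z=(\omega_{ij}Y_{ij}/\theta_{ij}),\qquad \hat Z=(\omega_{ij}Y_{ij}/\hat\theta_{ij}).$$
For $\lambda_1,\lambda_2>0$ and $0<\alpha\le1$, the estimator of MCW is $\hat A=X\hat\beta+\hat B$, where
$$\hat\beta=\arg\min_\beta\Big\{\frac{\|X\beta-P_X\hat Z\|_F^2}{n_1n_2}+\lambda_1\|\beta\|_F^2\Big\},\tag{1}$$
$$\hat B=\arg\min_{B:\,X^\intercal B=0}\Big\{\frac{\|B-P_X^\perp\hat Z\|_F^2}{n_1n_2}+\lambda_2\alpha\|B\|_*+\lambda_2(1-\alpha)\|B\|_F^2\Big\}.\tag{2}$$

### 3.2. Closed-Form Expressions

Let $\mathcal T_\tau$ replace each singular value $\sigma$ of a matrix by $(\sigma-\tau)_+$, keeping the singular vectors. Put
$$\tau=\tfrac12n_1n_2\lambda_2\alpha,\qquad \kappa=n_1n_2\lambda_2(1-\alpha),\qquad S=X(X^\intercal X+n_1n_2\lambda_1I)^{-1}X^\intercal .$$

**Proposition 1.** The solutions of (1) and (2) satisfy
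$$X\hat\beta=S\hat Z,\qquad \hat B=(1+\kappa)^{-1}\mathcal T_\tau(P_X^\perp\hat Z).$$

These formulas are due to MCW. Section S1 verifies them by completing a square.

## 4. Asymptotic Convergence Rates

Write $d^2(\hat A,A_0)=\|\hat A-A_0\|_F^2/(n_1n_2)$. We use the following conditions.

**C1.** The $\epsilon_{ij}$ are independent and centered. There are constants $c_\sigma,\eta>0$ with $\mathsf E|\epsilon_{ij}|^l\le\frac12\,l!\,c_\sigma^2\eta^{l-2}$ for all integers $l\ge2$.

**C2.** The eigenvalues of $n_1^{-1}X^\intercal X$ are at least a constant $s_x>0$.

**C3.** For constants $a_1,a_2>0$,
$$\|A_0\|_\infty\le a_1\sqrt{\log n},\qquad \|A_0\|_{\infty,2}\vee\|A_0^\intercal\|_{\infty,2}\le a_2\sqrt{\bar n}.$$

**C4.** The $\omega_{ij}\sim\mathrm{Bernoulli}(\theta_{ij})$ are independent of one another and of the errors.

**C5.** (a) Every $\theta_{ij}$ is at least $\theta_L>0$, which may vary with the dimensions. (b) For all $t>t_0>0$,
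$$\mathsf P\Big\{\sum_{i,j}(\hat\theta_{ij}^{-1}-\theta_{ij}^{-1})^2\ge c_{n_1,n_2}t\Big\}\le g(t)+h_{n_1,n_2},$$
where $g(t)\to0$ as $t\to\infty$ and $h_{n_1,n_2}\to0$ as the dimensions grow.

Each condition is implied by its namesake in MCW. For C2, they assume that the matrices $n_1^{-1}X^\intercal X$ are invertible and have a positive definite limit. We do not need their bounds on $\|X\|_\infty$ and $\|X\beta_0\|_\infty$, independence between the $\hat\theta_{ij}$ and the errors, or the restriction $\lambda_1=o(n_2^{-1})$.

Set $K=\{8(a_1^2+a_2^2+c_\sigma^2+\eta^2)\}^{1/2}$ and $C_1=60K$, and define
$$\rho=C_1\Big\{\sqrt{\frac{\bar n}{\theta_L}}+\frac{\log n}{\theta_L}+\sqrt{c_{n_1,n_2}t}\,\log n\Big\}.\tag{3}$$

**Theorem 1.** Assume C1–C5, and let $t>t_0$. If $\tau\ge\rho$, then with probability at least $1-g(t)-h_{n_1,n_2}-2/n$,
$$
\begin{aligned}
d^2(\hat A,A_0)\le{}&2\min\{\lambda_2\alpha\|B_0\|_*,\ n_1n_2r_{B_0}(\lambda_2\alpha)^2\}+\lambda_2(1-\alpha)\|B_0\|_F^2\\
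&+\frac{2m\rho^2}{n_1n_2}+\frac{2n_2^2\lambda_1^2\|X\beta_0\|_F^2}{s_x^2\,n_1n_2}.
\end{aligned}\tag{4}
$$

MCW express their bound in terms of
$$\Delta=\max\Big\{\frac{\sqrt{\bar n\log n}}{\sqrt{\theta_L}\,n_1n_2},\ (n_1n_2)^{-3/4}(c_{n_1,n_2}t)^{1/2}\log^{\delta_\sigma/4}(n)\Big\}.$$
The next statement is their Theorem 1, with the sampling condition made explicit.

**Corollary 1.** Assume C1–C5, and fix any $\delta_\sigma,C_0>0$. There are constants $C,C'$ with the following property. If $t>t_0$, $\lambda_2\alpha\ge(2+4m)C_0\Delta$, and
$$\bar n\,\theta_L\ge(C_1/C_0)^2\log n,\tag{5}$$
then with probability at least $1-4g(t)-4h_{n_1,n_2}-C\log^{-\delta_\sigma}(n)$,
$$
\begin{aligned}
d^2(\hat A,A_0)\le C'\max\Big\{&\min\{\lambda_2\alpha\|B_0\|_*,\ n_1n_2r_{B_0}(\lambda_2\alpha)^2\},\\
&\lambda_2(1-\alpha)\|B_0\|_F^2,\ \ n_1n_2\Delta^2,\ \ n_2^2\lambda_1^2\|X\beta_0\|_F^2\Big\}.
\end{aligned}\tag{6}
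$$
Without (5), the same statement holds with $\Delta$ replaced throughout by
$$\Delta_+=\max\Big\{\Delta,\ \frac{C_1\log n}{C_0\theta_Ln_1n_2}\Big\}.$$

Both results are proved in Section S3. Theorem 1 improves on (6) in three ways. The ridge bias term is smaller by a factor of order $n_1n_2$. The error in the weights is multiplied by $\log n$ instead of $(n_1n_2)^{1/4}\log^{\delta_\sigma/4}(n)$. Finally, the first term of (3) has no logarithm.

## 5. Necessity of the Sampling Condition

Condition (5) does not appear in the printed theorem, but it excludes no case in which that theorem gives consistency. Indeed,
$$n_1n_2\Delta^2\ge\frac{\log n}{\bar n\,\theta_L}.$$
If the right side of (6) tends to zero, then (5) holds eventually, whatever the value of $C_0$.

More generally, if $\bar n\theta_L\ge b\log n$ for some $b>0$, then (5) holds for every $C_0\ge C_1/\sqrt b$. MCW impose the stronger requirement $(n_1\wedge n_2)\theta_L>\log n$ in their Corollary 2.

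The following example, verified in Section S4, shows that the order in (5) cannot be lowered.

**Proposition 2.** Let $n_1=n_2\to\infty$, let $X$ be a column of ones, and let $A_0=0$. Let the errors be independent with density $e^{-|x|}/2$. Sample according to C4 with $\hat\theta_{ij}=\theta_{ij}=\theta_L$, where
$$n_1^2\theta_L\to\infty,\qquad n_1\theta_L=o(\log n).$$
All the conditions of MCW hold, with $c_{n_1,n_2}=t_0=1$ and $g=h_{n_1,n_2}=0$. Fix any $t>1$ and $\delta_\sigma,C_0>0$, and take $\alpha=1$, $\lambda_1=n_1^{-2}$, and $\lambda_2=6C_0\Delta$. Then
$$\frac{d^2(\hat A,A_0)}{n_1n_2\Delta^2}\to\infty\quad\text{in probability}.$$
Hence, for every constant $C'$, inequality (6) fails with probability tending to one.

## 6. Concluding Remarks

The error bound depends on the data only through $\|\hat Z-A_0\|$. Once the threshold exceeds this norm, the bound follows from elementary facts about singular values. The norm itself is controlled by moments of the individual entries. This route gives explicit constants, permits the weights to depend on the responses, and identifies the sampling rate below which the printed bound can fail.

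## Supplementary Materials

### S1. Deterministic Bounds

**Proof of Proposition 1.** The first formula follows from the normal equations for (1). For the second, put $M=P_X^\perp\hat Z$ and $T=\mathcal T_\tau(M)$. The singular value decomposition of $M$ gives
$$\|M-T\|\le\tau,\qquad\langle M-T,T\rangle=\tau\|T\|_*.\tag{S1}$$
Up to an additive constant, $n_1n_2$ times the objective in (2) equals
$$(1+\kappa)\Big\|B-\frac{T}{1+\kappa}\Big\|_F^2+2\{\tau\|B\|_*-\langle M-T,B\rangle\}.$$
By (S1), both terms are nonnegative and both vanish at $B=T/(1+\kappa)$. This matrix is feasible because its columns lie in the column space of $M$. ∎

**Lemma S1.** Under C2, if $\|\hat Z-A_0\|\le\rho\le\tau$, then (4) holds.

*Proof.* Keep $M$ and $T$ as above. Since $M-B_0=P_X^\perp(\hat Z-A_0)$, Weyl's inequality gives $|\sigma_i(M)-\sigma_i(B_0)|\le\|M-B_0\|\le\tau$. Therefore
$$\sigma_i(T)=(\sigma_i(M)-\tau)_+\le\sigma_i(B_0)\quad\text{for all }i.$$
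Thus $T-B_0$ has rank at most $2r_{B_0}$ and nuclear norm at most $2\|B_0\|_*$. By (S1), its spectral norm is at most $2\tau$. Since $\hat B-B_0$ is a convex combination of $T-B_0$ and $-B_0$, with weights $1/(1+\kappa)$ and $\kappa/(1+\kappa)$,
$$
\begin{aligned}
\|\hat B-B_0\|_F^2&\le\|T-B_0\|_F^2+\kappa\|B_0\|_F^2\\
&\le\min\{4\tau\|B_0\|_*,\ 8r_{B_0}\tau^2\}+\kappa\|B_0\|_F^2 .
\end{aligned}
$$

The symmetric matrix $S$ vanishes on the orthogonal complement of the column space of $X$. On that column space, its $m$ eigenvalues are $\sigma_i^2(X)/\{\sigma_i^2(X)+n_1n_2\lambda_1\}$. They lie in $[0,1]$ and are within $n_2\lambda_1/s_x$ of one. Hence
$$\|X\hat\beta-X\beta_0\|_F=\|S(\hat Z-A_0)-(I-S)X\beta_0\|_F\le\sqrt m\,\rho+\frac{n_2\lambda_1}{s_x}\|X\beta_0\|_F .$$
The two errors are orthogonal. Adding their squares and dividing by $n_1n_2$ gives (4). ∎

### S2. A Moment Bound

Let $\mu_k=(2k)!/(2^kk!)=1\cdot3\cdots(2k-1)$, the $2k$th moment of a standard normal variable. We have $(k/e)^k\le k!\le\mu_k\le k^k$, the last step by the arithmetic–geometric mean inequality.

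**Lemma S2.** Let $U$ be an $n_1\times n_2$ matrix with independent entries, and let $p\ge1$ be an integer. Suppose that $\mathsf EU_{ij}^{2k}\le v_{ij}\mu_k$ for $1\le k\le p$, where $0\le v_{ij}\le1$ and every row and column sum of $(v_{ij})$ is at most $V>0$. Then
$$\mathsf E\|U-\mathsf EU\|^{2p}\le n_1\{49(V+2p)\}^p .$$

*Proof.* Let $H=(U-U')/2$, where $U'$ is an independent copy of $U$. The entries of $H$ are independent and symmetric. By convexity, they satisfy the same moment bounds, and
$$\mathsf E\|U-\mathsf EU\|^{2p}\le4^p\,\mathsf E\|H\|^{2p}\le4^p\,\mathsf E\operatorname{tr}(HH^\intercal)^p .$$
We compare $H$ with an $N\times N$ matrix $G$ of independent standard normal entries, where $N=\lceil V\rceil+p\le V+2p$.

Expand the trace as a sum over closed walks $i_1,j_1,\dots,i_p,j_p,i_1$ alternating between rows and columns. A walk has zero expectation unless it uses each edge an even number of times. Say that two walks have the same *shape* if they differ only by a relabeling of rows and a relabeling of columns.

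Fix a shape with $q+1$ vertices and edge multiplicities $2k_e$, and put $w=\prod_e\mu_{k_e}$. Its graph is connected and has at most $p$ edges, so $q\le p$. Choose a spanning tree rooted at the starting row.

- For $H$, each walk of this shape contributes at most $w\prod_{e\in\text{tree}}v_e$, because all $v_e\le1$. Sum over the vertex labels from the leaves to the root, dropping the requirement that they be distinct. The total is at most $n_1V^qw$.
- For $G$, each walk of this shape contributes exactly $w$. There are at least $N(N-p)^q\ge NV^q$ such walks.

Summing over shapes gives
$$\mathsf E\operatorname{tr}(HH^\intercal)^p\le\frac{n_1}{N}\,\mathsf E\operatorname{tr}(GG^\intercal)^p\le n_1\mathsf E\|G\|^{2p}.$$

To bound the last moment, let $x$ be a standard normal vector in $\mathbb R^N$, independent of $G$. Given $G$, we have $\|Gx\|\ge\|G\|\,|\langle u,x\rangle|$ for a leading right singular vector $u$, and $\langle u,x\rangle$ is standard normal. Given $x$, the vector $Gx/\|x\|$ is standard normal. Therefore
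$$\mu_N\,\mathsf E\|G\|^{2N}\le\mathsf E\|Gx\|^{2N}=(\mathsf E\|x\|^{2N})^2=\{N(N+2)\cdots(3N-2)\}^2\le(2N)^{2N},$$
where the last step again uses the arithmetic–geometric mean inequality. Thus $\mathsf E\|G\|^{2N}\le(4eN)^N$. As $p\le N$, Jensen's inequality gives $\mathsf E\|G\|^{2p}\le(4eN)^p$. The lemma follows because $16e<49$. ∎

### S3. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** By Lemma S1, it suffices to show that $\|\hat Z-A_0\|\le\rho$ with the stated probability.

Let $p=\lceil\log n\rceil\le2\log n$. For $1\le k\le p$, we have $\frac12(2k)!=2^{k-1}k!\,\mu_k\le(2p)^{k-1}\mu_k$. Hence C1 and C3 give
$$
\mathsf EY_{ij}^{2k}\le2^{2k-1}\big\{A_{0,ij}^2(a_1^2p)^{k-1}+c_\sigma^2(2\eta^2p)^{k-1}\mu_k\big\}\le b_{ij}(K^2p)^k\mu_k,\tag{S2}
$$
where $b_{ij}=2(A_{0,ij}^2+c_\sigma^2)/(K^2p)$. By C3 and the choice of $K$, each $b_{ij}$ is at most one, and the row and column sums of $(b_{ij})$ are at most $\bar n/p$.

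*True weights.* Put $L=K\sqrt p/\theta_L$. By C4, C5(a), and (S2), we have $\mathsf EZ=A_0$ and
$$\mathsf E(Z_{ij}/L)^{2k}=L^{-2k}\theta_{ij}^{1-2k}\,\mathsf EY_{ij}^{2k}\le\theta_Lb_{ij}\mu_k .$$
Apply Lemma S2 to $Z/L$ with $V=\theta_L\bar n/p$. By Markov's inequality, except with probability at most $n_1e^{-2p}\le1/n$,
$$\|Z-A_0\|\le7eL\sqrt{V+2p}\le7eK\Big(\sqrt{\frac{\bar n}{\theta_L}}+\frac{\sqrt2\,p}{\theta_L}\Big).\tag{S3}$$

*Estimated weights.* Taking $k=p$ in (S2) gives $\mathsf EY_{ij}^{2p}\le(Kp)^{2p}$. So $\|Y\|_\infty\le e^2Kp$, except with probability at most $n_1n_2e^{-4p}\le1/n$. Together with C5(b), this shows that, except with probability at most $g(t)+h_{n_1,n_2}+1/n$,
$$\|\hat Z-Z\|\le\|\hat Z-Z\|_F\le\|Y\|_\infty\Big\{\sum_{i,j}(\hat\theta_{ij}^{-1}-\theta_{ij}^{-1})^2\Big\}^{1/2}\le e^2Kp\sqrt{c_{n_1,n_2}t}.\tag{S4}$$

Since $p\le2\log n$ and both $14\sqrt2\,e$ and $2e^2$ are less than $60$, the bounds (S3) and (S4) sum to at most $\rho$. ∎

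**Proof of Corollary 1.** Under (5) we have $\Delta_+=\Delta$, so it is enough to prove the version with $\Delta_+$. Compare the three terms of (3) with those defining $\Delta_+$, using $n_1n_2\ge n-1$ and $\log n\ge1$. This gives
$$\frac{\rho}{n_1n_2\Delta_+}\le\frac{C_1}{\sqrt{\log n}}+C_0+\frac{C_1\log n}{(n-1)^{1/4}}\le2C_0$$
for all $n\ge n_0$, where $n_0$ depends only on $C_1/C_0$. For such $n$,
$$\tau\ge(1+2m)C_0n_1n_2\Delta_+\ge\rho .$$
Theorem 1 therefore applies, and (4) gives the claimed bound with $C'=3+8mC_0^2+2/s_x^2$.

Finally, choose $C$ so that $C\log^{-\delta_\sigma}(n)$ is at least $2/n$ for all $n\ge3$, and at least one for $3\le n<n_0$. The probability statement then holds for every $n$. ∎

### S4. Proof of Proposition 2

The errors satisfy $\mathsf E|\epsilon_{ij}|^l=l!$, so C1 holds with $c_\sigma^2=2$ and $\eta=1$. The other conditions are immediate, and $\hat Z=Z$.

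Put $\ell=\frac12\log(n_1^2\theta_L)$, so that $\ell\to\infty$. The $n_1^2$ events $\{\omega_{ij}=1,\ |\epsilon_{ij}|>\ell\}$ are independent, each with probability $\theta_Le^{-\ell}$. The probability that none occurs is at most $\exp(-e^\ell)\to0$. Thus $\|Z\|\ge\ell/\theta_L$ with probability tending to one.

For large $n_1$, the first term in $\Delta$ is the larger, and
$$\theta_Ln_1^2\Delta=\sqrt{n_1\theta_L\log n}=o(\ell).$$
To check the last step, note that $\ell\ge\frac14\log n_1$ when $\theta_L\ge n_1^{-3/2}$, while the square root is $o(\log n)$. When $\theta_L<n_1^{-3/2}$, the square root tends to zero. It follows that $\|Z\|/(n_1^2\Delta)\to\infty$ in probability.

Here $S=n_1(n_1+1)^{-1}P_X$, $\kappa=0$, and $\tau=3C_0n_1^2\Delta$. Proposition 1 and (S1) give
$$\|Z\|\le\|P_XZ\|+\|P_X^\perp Z\|\le2\|X\hat\beta\|_F+\|\hat B\|_F+\tau\le3\|\hat A\|_F+3C_0n_1^2\Delta .$$
Hence $\|\hat A\|_F/(n_1^2\Delta)\to\infty$ in probability, and the square of this ratio is $d^2(\hat A,A_0)/(n_1n_2\Delta^2)$. Because $A_0=0$, the right side of (6) is exactly $C'n_1n_2\Delta^2$. ∎
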